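# Optimal Defense against Contagious Attacks Has No $2^{o(n^2)}$-Time Algorithm under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (AAAI 2021) introduced a network security game in which an attack spreads to all nodes within distance $k$, and the defender responds by moving resources along edges. They proved that finding an optimal defense is NP-hard, and gave a mixed integer linear program with up to $n^2$ binary variables for a network on $n$ nodes. We show that this quadratic dependence is unavoidable for every fixed $k\ge1$.

Under the Exponential Time Hypothesis (ETH), the problem cannot be solved in time $2^{o(n^2)}$ times a polynomial in the binary input length. For $k\ge2$ this holds even on networks of treewidth two. Unconditionally, there are networks on which every mixed integer convex formulation of the allocations and their losses has $\Omega(n^2)$ integer variables.

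With $1+\epsilon$ times the resource, where $\epsilon\le 1/2$, the optimal loss can be matched in time $(17/\epsilon)^n$ times a polynomial. Under ETH, this cannot be improved to $(1/\epsilon)^{o(n)}$ for any mildly regular $\epsilon(n)$ between $2^{-n^{1-\delta}}$ and $n^{-4}$, where $\delta>0$ is fixed.

## 1 Introduction

In a network security game, a defender places limited resources on the nodes of a graph, and an attacker then chooses where to strike. Bai et al. (2021) proposed a model for attacks that spread, such as outbreaks of a virus. An attack reaches every node within distance $k$ of its origin. After seeing the origin, the defender may transfer resources between neighbors. Each reached node that ends below its threshold is lost. The problem of minimizing the worst-case loss is called DCA (Defending against Contagious Attack).

Bai et al. identified two sources of difficulty. Choosing an allocation is NP-hard when transfers are forbidden, and choosing the transfers is NP-hard when the allocation is fixed. Each of these subproblems can be solved by trying $2^n$ sets of nodes. For the full problem, their mixed integer linear program (MILP) has a binary variable for every origin and every node it reaches, which leaves up to $2^{n^2}$ cases.

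It is reasonable to hope for a much faster algorithm. The different attacks interact only through the $n$ numbers of the allocation, and a sparse network is described by only $O(n)$ numbers. However, the following example shows that a single attack can extract many binary decisions from one number.

**Example 1.1.** Let $S=1+3+\dots+3^{m-1}$. Two hubs hold $y$ and $S-y$ units of resource. Each hub is joined by edges of weight $1$ to its own $m$ leaves, which hold nothing. The $i$-th leaf has threshold and value $3^{i-1}$. If an attack reaches all leaves, then the loss is at least $S$. A loss of $S$ is achievable exactly when $y$ is a sum of distinct powers of $3$.

We build networks with $O(m)$ nodes in which $m$ attacks read $m$ different numbers through the same hubs and leaves. The resulting $m^2$ decisions are expressive enough to encode any 3-CNF formula of size proportional to $m^2$.

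### 1.1 Our Results

Throughout, $k\ge1$ is a constant, numbers are written in binary, and $O^*$ hides factors polynomial in the input length.

We first show that, under ETH, DCA has no $O^*(2^{o(n^2)})$-time algorithm (Section 4.1). Hence enumerating the binary variables of the MILP is optimal up to the constant in the exponent. For $k\ge2$ the bound holds on networks of treewidth two, which are planar and have fewer than $2n$ edges. The hard instances use numbers with $O(n^2)$ bits. The best earlier lower bound that we know of excludes time $2^{o(n)}$, and follows from the vertex cover reduction of Bai et al. (2021).

We then show, with no complexity assumption, that the MILP has the optimal number of integer variables up to a constant factor (Section 4.2). On some networks, every formulation that describes all allocations and their defending results needs $\Omega(n^2)$ integer variables. This holds even with unbounded integers, arbitrary convex constraints and any number of continuous variables.

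Finally, we determine how much time is saved by a little extra resource (Section 4.3). For $\epsilon\le1/2$, a simple grid search gives a bi-criteria $(1,1+\epsilon)$-approximation in time $O^*((17/\epsilon)^n)$. Under ETH, its exponent $n\log(1/\epsilon)$ is optimal up to a constant factor whenever $2^{-n^{1-\delta}}\le\epsilon(n)\le n^{-4}$ for a fixed $\delta>0$ and $\epsilon(n)$ satisfies a mild regularity condition.

### 1.2 Other Related Work

Security games in which neighbors share protection were studied by Gan, An and Vorobeychik (2015) and by Li, Tran-Thanh and Wu (2020). The latter paper solves the case $k=0$ in polynomial time. The journal version of the contagious model is Bai et al. (2023).

Few graph problems are known to need more than single-exponential time under ETH. Cygan et al. (2017) exclude time $n^{o(n)}$ for subgraph isomorphism. Closest to our main bound, Kowalik and Socała (2018) exclude time $2^{o(n^2)}$ for list edge coloring. Their instances are necessarily dense, because that problem can be solved in time $O^*(2^{|E|})$.

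There are also ETH lower bounds for two-stage and other block-structured integer programs (Jansen, Klein and Lassota 2021; Hunkenschröder et al. 2024). These are stated in terms of block dimensions, with an unrestricted number of blocks. Jansen et al. use systems of congruences to encode satisfiability, as we do in a different way.

Our proofs borrow three known tools. These are the routing of permutations through rearrangeable networks (Beneš 1965), the textbook packing of several equations into the digits of one number, and the midpoint argument of Lubin, Zadik and Vielma (2017).

## 2 Model Description

We use the model of Bai et al. (2021). The network is a connected undirected graph $G=(V,E)$ on $n$ nodes. Each node $v$ has a *threshold* $\theta_v\ge0$ and a *value* $\alpha_v\ge0$. Each edge $(v,z)$ has a *weight* $w_{vz}\in[0,1]$. We write $N_k(v)$ for the ball of radius $k$ around $v$.

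**Definition 2.1 (Allocation and Reallocation).** An *allocation* is a nonnegative vector $\mathbf r=(r_v)_{v\in V}$, and its *total* is $\sum_v r_v$. A *reallocation* for $\mathbf r$ sends amounts $t(v,z)$ along the edges, subject to
$$0\le t(v,z)\le w_{vz}r_v,\qquad \sum_z t(v,z)\le r_v .$$
The *defending power* of $v$ is $p_v=r_v-\sum_z t(v,z)+\sum_z t(z,v)$. The node is *defended* if $p_v\ge\theta_v$.

The defending powers sum to the total of $\mathbf r$. Increasing $\mathbf r$ keeps every reallocation feasible and lowers no defending power. We also write $r(v)$ for $r_v$.

**Definition 2.2 (Defending Result).** For $W\subseteq V$, let $\mathsf{Loss}_{\mathbf r}(W)$ be the minimum, over all reallocations, of the total value of the undefended nodes in $W$. The *defending result* of $\mathbf r$ is
$$\mathsf{Res}(\mathbf r)=\max_{v\in V}\mathsf{Loss}_{\mathbf r}(N_k(v)).$$
Let $\mathsf{OPT}(R)$ be the least defending result of an allocation of total at most $R$.

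A *defending strategy* is an allocation together with one reallocation for each origin of attack. DCA asks for a strategy whose largest loss is $\mathsf{OPT}(R)$.

**Remark.** Once we specify which nodes are to be defended in each attack, feasibility is a linear program. The MILP of Bai et al. makes these choices with $\sum_v|N_k(v)|\le n^2$ binary variables. So DCA can be solved in time $O^*(2^{n^2})$.

We use ETH through the following consequence of the sparsification lemma (Impagliazzo, Paturi and Zane 2001): unless ETH fails, satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $2^{o(q)}$.

## 3 Encoding Numbers in an Allocation

In this section we give the construction behind all three lower bounds. It turns a system of arithmetic constraints into a network with a linear number of nodes.

### 3.1 Register Systems

For a nonnegative vector $a$, let $\lVert a\rVert$ be the sum of its entries. For a set $T$ of indices, let $a(T)=\sum_{i\in T}a_i$.

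**Definition 3.1 (Register System).** A *register system* consists of a positive integer $S$ and the following data.

- A nonempty set $U$ of *registers*, partitioned into nonempty *color* classes $U_j$, $j\in J$.
- A positive integer *multiplier* $b_u$ for each register, and an integer *target* $c_j\in[0,S\sum_{u\in U_j}b_u]$ for each color.
- A set $A$ of *items*. Item $i$ carries a vector $a_i=(a_{ij})_{j\in J}\in\{0,\dots,S\}^J$.
- A list of *tests* $(P,I)$. Here $P$ is a nonempty set of registers with distinct colors, and $I$ is a set of items whose vectors vanish outside these colors. We require that $2\lVert a(I)\rVert\ge|P|S$, and that every register occurs in some test.

For $y\in\{0,\dots,S\}^U$, put $\bar y_u=S-y_u$. Let $y[P]\in\mathbb Z^J$ have entry $y_u$ at the color of each $u\in P$, and zeros elsewhere. We call $y$ a *solution* if

1. $\sum_{u\in U_j}b_uy_u=c_j$ for every color $j$, and
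2. for every test $(P,I)$, each of $y[P]$ and $\bar y[P]$ equals $a(T)$ for some $T\subseteq I$.

The *size* of the system is the total number of registers, items and tests.

A system is *simple* if it has one color, $S=a(A)$, and there is exactly one test $(\{u\},A)$ for each register $u$. In a simple system, condition 2 says that each $y_u$ is a subset sum of the items. So a simple system with target $c$ is solvable exactly when
$$\sum_{u,i}b_u\,a_i\,X_{ui}=c\quad\text{for some binary matrix }X. \tag{1}$$

For any register system, define
$$B=\sum_{u\in U}b_u,\qquad R=|U|BS+2|J|S .$$

**Theorem 3.1.** *Fix $k\ge1$. Given a register system of size $\sigma$, we can compute in polynomial time a number $L$ and a network with at most $23k\sigma$ nodes, including a node $z_u^+$ for each register, such that the following hold.*

*(a) Every allocation of total less than $R+1$ has defending result at least $L$.*

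*(b) For every solution $y$, there is an allocation of total $R$ and defending result $L$ with $r(z_u^+)=By_u$ for all $u$.*

*(c) Let $0\le\Delta\le 1/(10B)$. If an allocation $\mathbf r$ of total at most $R+\Delta$ has defending result $L$, then the system has a solution. If $\Delta=0$, then $(r(z_u^+)/B)_{u\in U}$ is a solution.*

*(d) If the system is simple and $k\ge2$, then the network has treewidth at most two.*

*The network can be padded to any larger number of nodes while keeping (a)–(d).*

### 3.2 The Core Network

We first build the part of the network in which resources move. Put
$$c_j^+=c_j,\qquad c_j^-=S\sum_{u\in U_j}b_u-c_j,\qquad e_u=B-b_u+1,\qquad K=|U|+2|J|+1 .$$
The *allowance* of a test is
$$\ell(P,I)=K\big(2\lVert a(I)\rVert-|P|S\big)+K-1\ \ge 0.$$
Let $H$ be one more than the largest allowance.

The *core* has the following nodes, for all $j\in J$, $u\in U$ and $i\in A$. A row containing $\pm$ describes one node for each sign.

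| Node | Threshold | Value | Edges |
|---|---|---|---|
| hub $h_j^\pm$ | $c_j^\pm$ | $H$ | listed below |
| guard $g_j^\pm$ | $S$ | $1$ | to $h_j^\pm$, weight $1$ |
| store $z_u^\pm$ | $0$ | $0$ | to $h_j^\pm$ where $u\in U_j$, weight $b_u/B$ |
| guard $g_u$ | $BS$ | $1$ | to $z_u^+$ and $z_u^-$, weight $1$ |
| drain $d_u$ | $e_uS$ | $H$ | to $z_u^+$ and $z_u^-$, weight $e_u/B$ |
| item node $x_i^\pm$ | $\lVert a_i\rVert$ | $K\lVert a_i\rVert$ | to $h_j^\pm$ for every $j$, weight $a_{ij}/S$ |

We also join each $h_j^+$ to $h_j^-$ and to every $x_i^-$ by edges of weight $0$. All weights lie in $[0,1]$, the core is connected, and the guards have total value $K-1$.

A *probe* is a pair $(W,\ell)$, and an allocation *meets* it if $\mathsf{Loss}_{\mathbf r}(W)\le\ell$. We use three kinds of probes.

- **(P1)** The probe $(\{g\},0)$ for every guard $g$.
- **(P2)** The probe $(\{g_j^\pm,h_j^\pm\},0)$ for every color and sign.
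- **(P3)** A probe $(W,\ell(P,I))$ for every test. The set $W$ consists of both hubs of each color in $P$, the drains $d_u$ with $u\in P$, both nodes of each item in $I$, and an arbitrary set of stores and guards.

The probes (P1) fix where the resource is placed, and the probes (P2) check the linear equations. In (P3), a drain takes resource that would otherwise reach the hubs. This leaves the two hubs with $\bar y_u$ and $y_u$ to spare, as in Example 1.1.

**Lemma 3.1.** *Let $y$ be a solution, and write $y^+=y$ and $y^-=\bar y$. The allocation that places $S$ on each hub and $By_u^\pm$ on $z_u^\pm$ has total $R$ and meets every probe.*

*Proof.* The total is $2|J|S+|U|BS=R$. For (P1), the neighbors of the guard send it everything they hold. For (P2), each store $z_u^\pm$ sends $b_uy_u^\pm$ to its hub. The hub receives $c_j^\pm$ and sends its own $S$ units to its guard.

For (P3), choose $T^\pm\subseteq I$ with $a(T^\pm)=y^\mp[P]$. For $u\in P$, the store $z_u^\pm$ sends $e_uy_u^\pm$ to $d_u$ and its remaining $(b_u-1)y_u^\pm$ to its hub. Every other store $z_u^\pm$ sends $b_uy_u^\pm$ to its hub. Each hub $h_j^\pm$ sends $a_{ij}$ to $x_i^\pm$ for every $i\in T^\pm$. These transfers respect the edge weights.

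Let $u\in P$ have color $j$. The drain $d_u$ receives $e_uS$. The hub $h_j^\pm$ sends out $y_u^\mp\le S$, and its power is
$$S-y_u^\mp+(c_j^\pm-y_u^\pm)=c_j^\pm .$$
So the drains and hubs in $W$ are defended. The nodes $x_i^\pm$ with $i\in T^\pm$ are also defended, and their total value is $K|P|S$. Even if all guards are lost, the loss is at most $\ell(P,I)$. ∎

The converse must allow the defender to place resources anywhere, and to have slightly more than $R$.

**Lemma 3.2.** *Let $0\le\Delta\le1/(10B)$. If an allocation $\mathbf r'$ on the core has total at most $R+\Delta$ and meets every probe, then the system has a solution $y$. If $\Delta=0$, we can take $y_u=r'(z_u^+)/B$.*

*Proof.* **Removing the surplus.** By (P1), each group $\{g_u,z_u^+,z_u^-\}$ holds at least $BS$, and each group $\{g_j^\pm,h_j^\pm\}$ holds at least $S$. The groups are disjoint, and these amounts sum to $R$. Choose an allocation $\mathbf r\le\mathbf r'$ that places exactly these amounts on the groups and nothing elsewhere. It removes at most $\Delta$ in total, and $\mathbf r=\mathbf r'$ if $\Delta=0$.

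Given a reallocation for $\mathbf r'$, multiply the transfers out of each node $v$ with $r'_v>0$ by $r_v/r'_v$. This gives a reallocation for $\mathbf r$. No power increases, and the sum of the powers falls by at most $\Delta$. Hence, for every set $F$ of nodes that were defended before scaling, the new powers satisfy
$$\sum_{v\in F}p_v\ \ge\ \sum_{v\in F}\theta_v-\Delta. \tag{2}$$
For each probe we fix a reallocation that meets it under $\mathbf r'$. Below, "defended" refers to that reallocation, while all amounts refer to its scaled version.

Put $y_u^+=r(z_u^+)/B$ and $y_u^-=S-y_u^+$. Then $y_u^\pm\in[0,S]$ and $r(z_u^\pm)\le By_u^\pm$. Drains and item nodes hold nothing under $\mathbf r$, so they send nothing.

**The equations.** The group $\{g_j^\pm,h_j^\pm\}$ holds $S$ and can receive at most $\sum_{u\in U_j}b_uy_u^\pm$ from outside. By (P2) and (2), this sum is at least $c_j^\pm-\Delta$. The sums for the two signs add up to exactly $c_j^++c_j^-$. Therefore
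$$\Big|\sum_{u\in U_j}b_uy_u^\pm-c_j^\pm\Big|\le\Delta. \tag{3}$$

**The tests.** Consider the probe of a test $(P,I)$. Its hubs and drains are defended, because $H>\ell(P,I)$. Let $T^\pm$ be the set of $i\in I$ such that $x_i^\pm$ is defended. The values of item nodes are multiples of $K$, so the bound on the loss gives
$$\lVert a(T^+)\rVert+\lVert a(T^-)\rVert\ge|P|S. \tag{4}$$

Let $u\in P$ have color $j$. By (2), the drain $d_u$ receives at least $e_uS-\Delta$. Its two incoming edges carry at most $e_uy_u^+$ and $e_uy_u^-$, and these bounds sum to $e_uS$. So $z_u^\pm$ sends at least $e_uy_u^\pm-\Delta$ to the drain, and therefore at most $(b_u-1)y_u^\pm+\Delta$ to its hub.

By (3), the hub $h_j^\pm$ then receives at most $c_j^\pm-y_u^\pm+2\Delta$ from all its stores. Its own resource and that of its guard amount to $S$. By (2), its power is at least $c_j^\pm-\Delta$. Hence it sends out at most
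$$S-y_u^\pm+3\Delta=y_u^\mp+3\Delta.$$

The node $x_i^\pm$ receives at most $a_{ij'}$ from each hub $h_{j'}^\pm$, and nothing from other nodes. By (2), the nodes $x_i^\pm$ with $i\in T^\pm$ together receive at least $\lVert a(T^\pm)\rVert-\Delta$. So at least $a(T^\pm)_j-\Delta$ of this comes from $h_j^\pm$. It follows that
$$a(T^\pm)_j\le y_u^\mp+4\Delta. \tag{5}$$

Adding the two inequalities gives $a(T^+)_j+a(T^-)_j\le S+8\Delta<S+1$. The left side is an integer, so it is at most $S$. The items in $I$ vanish outside the $|P|$ colors of the test, so (4) forces the left side to equal $S$ in each of these colors. Now (5) gives
$$|a(T^-)_j-y_u^+|\le4\Delta<1/2.$$

**Rounding.** Let $y_u$ be the integer nearest to $y_u^+$. We have shown that $a(T^-)=y[P]$ and $a(T^+)=\bar y[P]$ for every test. Every register occurs in a test, so $|y_u-y_u^+|\le4\Delta$ for all $u$. By (3),
$$\Big|\sum_{u\in U_j}b_uy_u-c_j\Big|\le\Delta+4B\Delta<1.$$
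The left side is an integer, so it is zero. Thus $y$ is a solution, and $y=y^+$ if $\Delta=0$. ∎

### 3.3 From Probes to Attacks

In DCA the attacker may choose any node, and all attacks are compared with the same bound on the loss. We now extend the core so that only the probes matter.

*Proof of Theorem 3.1.* All new edges have weight $0$, so no resource enters or leaves the core. New nodes have value and threshold $0$ unless stated otherwise.

We first give each probe $(W,\ell)$ its own *center*, a node $o$ such that $N_k(o)$ meets the core exactly in $W$.

- In general, attach to each core node $v$ a new path with $k-1$ edges, and call its far end the *port* of $v$. For $k=1$, the port is $v$ itself. The center is a new node joined to the ports of the nodes in $W$. A path from the center to the core must reach a port and then traverse its whole path. So the core nodes within distance $k$ are exactly those in $W$.
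- For a simple system and $k\ge2$, we instead use balls of the core. The sets in (P1) and (P2) are balls of radius $0$ and $1$ around guards. For the test of register $u$, take $W=N_2(z_u^+)$ in the core. This ball contains both hubs, all item nodes and $d_u$, and no other drain, as (P3) requires. For a ball of radius $\rho$ around $v$, attach to $v$ a new path with $k-\rho$ edges and take its far end as the center. The centers are distinct, since a path with no edges occurs only at the distinct nodes $z_u^+$.

Let $\Lambda$ be the total value of the core, and put $L=2\Lambda$. Every probe has $0\le\ell<H\le\Lambda$. Attach two new paths with $k$ edges to the center of each probe. Their far ends are *markers*, with threshold $R+1$ and values $\Lambda$ and $\Lambda-\ell$.

Suppose $\mathbf r$ has total less than $R+1$, so that no marker can be defended. An attack at the center of $(W,\ell)$ reaches its own two markers and no others. Its loss under the best reallocation is
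$$L-\ell+\mathsf{Loss}_{\mathbf r}(W).$$
An attack at any other node reaches at most one marker, so its loss is at most $2\Lambda=L$. Some probes have $\ell=0$. Hence $\mathsf{Res}(\mathbf r)\ge L$, with equality exactly when $\mathbf r$ meets every probe. This proves (a), and Lemmas 3.1 and 3.2 give (b) and (c).

For (d), the network is the core with pendant trees attached, so it suffices to give a tree decomposition of the core. Start with the bag $\{h^+,h^-\}$. Attach to it a bag $\{h^+,h^-,v\}$ for every item node $v$, for $v=g^\pm$, and for every $v=z_u^+$. To $\{h^+,h^-,z_u^+\}$ attach $\{h^-,z_u^+,z_u^-\}$. To the latter attach $\{z_u^+,z_u^-,g_u\}$ and $\{z_u^+,z_u^-,d_u\}$. The width is two.

The core has at most $8\sigma$ nodes, and there are at most $5\sigma$ probes. The core and the port paths together use at most $8k\sigma$ nodes, and each probe adds at most $3k$. The total is at most $23k\sigma$. To pad the network, attach new leaves to one marker. ∎

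## 4 Computing the Defending Strategy

We now apply Theorem 3.1 to three families of register systems. Two of them rely on the following standard facts, whose proofs are in the appendix.

Let $M$ be a multiple of $4$, and let $\pi$ be a permutation of $\{0,\dots,M-1\}$. A *quadruple* is a set of positions $\{4f,\dots,4f+3\}$. A string $X\in\{0,1\}^M$ is *valid for $\pi$* if it is constant on no quadruple and $X_{\pi(\omega)}=X_\omega$ for every position $\omega$.

**Lemma 4.1.** *Given a 3-CNF formula with $q$ clauses and a multiple $M\ge16q$ of $4$, we can compute in time polynomial in $M$ a permutation that has a valid string if and only if the formula is satisfiable.*

**Lemma 4.2** (see Beneš 1965)**.** *Every permutation of a finite product $Y_1\times\dots\times Y_\tau$ is a composition of $2\tau-1$ permutations that change only coordinate $1,2,\dots,\tau,\dots,2,1$, respectively. They can be found in polynomial time.*

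### 4.1 Hardness

Equation (1) is a Subset Sum instance with $|U|\cdot|A|$ numbers, but these numbers must form a matrix of rank one. We show that this restriction does not make the problem easier. The idea is to place every constraint within one row or one column. Each constraint then has rank one, and the Chinese remainder theorem merges them without increasing the rank.

**Lemma 4.3.** *Given a 3-CNF formula with $q$ clauses, we can compute in polynomial time a simple register system of size $O(\sqrt q)$, with numbers of $O(q)$ bits, that is solvable if and only if the formula is satisfiable.*

*Proof.* Let $m=4\lceil\sqrt q\rceil$, and take $\pi$ from Lemma 4.1 with $M=m^2$. Identify position $um+i$ with cell $(u,i)$ of an $m\times m$ array. Every quadruple lies within a row. By Lemma 4.2, $\pi=\pi_3\pi_2\pi_1$, where $\pi_1$ and $\pi_3$ keep each cell in its row and $\pi_2$ keeps each cell in its column.

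**Equations on rows and columns.** Consider a binary matrix made of six $m\times m$ blocks,
$$Z=\begin{pmatrix}X^0&X^1&Y\\X^3&X^2&Y'\end{pmatrix}.$$
For every cell $\omega$, require
$$X^s_{\pi_s(\omega)}=X^{s-1}_\omega\quad(s=1,2,3),\qquad X^3_\omega=X^0_\omega .$$
A block $X^0$ extends to a solution of these equalities exactly when it is invariant under $\pi$.

The equalities for $s=1,3$ compare entries in one row of $Z$, and the others compare entries in one column. They form $4m$ groups of $m$ equalities, each group within one row or column. Replace each group $Z_f=Z'_f$, $0\le f<m$, by the equivalent equation $\sum_f2^fZ_f=\sum_f2^fZ'_f$.

For each row $u$ of $X^0$, also require
$$\sum_{i<m}2^iX^0_{ui}=\sum_{f<m/4}16^f\big(1+Y_{u,4f}+2Y_{u,4f+1}+4Y_{u,4f+2}+6Y_{u,4f+3}\big).$$
The bracket takes exactly the values $1,\dots,14$. So a suitable $Y$ exists if and only if no hexadecimal digit on the left is $0$ or $15$, that is, if and only if no quadruple is constant. The block $Y'$ is unconstrained.

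We now have $5m$ equations, which have a binary solution if and only if the formula is satisfiable. Each involves only one row or column of $Z$. So equation $\nu$ can be written as
$$(b^\nu)^{\mathsf T}Za^\nu=c^\nu,$$
where $c^\nu$ is an integer and $a^\nu,b^\nu$ are integer vectors, one of them a unit vector. For binary $Z$, the two sides differ by less than $2^m$.

**Merging the equations.** Let $Q_\nu$ be the least power of the $\nu$-th prime that is at least $2^m$. Then equation $\nu$ holds if and only if it holds modulo $Q_\nu$. The product $Q=\prod_\nu Q_\nu$ has $O(m^2)$ bits.

By the Chinese remainder theorem, we can compute integer vectors $a,b$ with entries in $[1,Q]$ and an integer $c_0\in[6m^2Q^2,\,6m^2Q^2+Q)$ such that, for all $\nu$,
$$a\equiv a^\nu,\qquad b\equiv b^\nu,\qquad c_0\equiv c^\nu\pmod{Q_\nu}.$$
All $5m$ equations hold if and only if $b^{\mathsf T}Za\equiv c_0\pmod Q$. Since $0\le b^{\mathsf T}Za\le c_0$, this is equivalent to
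$$b^{\mathsf T}Za+Q\kappa=c_0\quad\text{for some integer }\kappa\ge0. \tag{6}$$

**Encoding the quotient.** Choose $m'=O(m)$ with $2^{mm'}>c_0$, and put $D=2^m\lVert b\rVert$. The items, multipliers and target of the simple system are
$$\begin{aligned}
a'&=(Da,\ 1,\ 2,\ \dots,\ 2^{m-1}),\\
b'&=(b,\ DQ,\ DQ\,2^m,\ \dots,\ DQ\,2^{(m'-1)m}),\\
c&=Dc_0 .
\end{aligned}$$
The target is in the permitted range, since $\lVert a'\rVert\,\lVert b'\rVert\ge DQ\,2^{mm'}>c$.

Let $X$ be a binary $(2m+m')\times4m$ matrix whose upper left $2m\times3m$ block is $Z$. Then
$$(b')^{\mathsf T}Xa'=D\,b^{\mathsf T}Za+\xi+DQ\kappa .$$
Here $\xi$ comes from the upper right block and satisfies $0\le\xi<D$. The nonnegative integer $\kappa$ comes from the last $m'$ rows. If this expression equals $Dc_0$, then $\xi=0$ and (6) holds.

Conversely, suppose that $Z$ satisfies (6). Then $\kappa\le c_0<2^{mm'}$. Write the binary digits of $\kappa$ into the lower right block, row by row, and set the two remaining blocks to zero. The resulting matrix satisfies $(b')^{\mathsf T}Xa'=c$.

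The system has size $O(m)$, and its numbers have $O(m^2)$ bits. ∎

**Theorem 4.1.** *Fix $k\ge1$. Unless ETH fails, no algorithm decides whether $\mathsf{OPT}(R)\le L$, for a given network and numbers $R$ and $L$, in time $O^*(2^{o(n^2)})$. For $k\ge2$, this holds even for networks of treewidth at most two.*

*Proof.* Apply Lemma 4.3 and then Theorem 3.1 to a formula with $q$ clauses. In polynomial time we obtain a network with $n=O(\sqrt q)$ nodes, of treewidth at most two if $k\ge2$. By parts (a)–(c) of Theorem 3.1, $\mathsf{OPT}(R)\le L$ if and only if the formula is satisfiable. An $O^*(2^{o(n^2)})$-time algorithm would decide this in time $2^{o(q)}$. ∎

**Remark.** Both restrictions on $k$ are necessary. For $k=0$, the problem is solvable in polynomial time. For $k=1$, the MILP has $n+2|E|$ binary variables, so networks of treewidth two take time $O^*(2^{O(n)})$.

### 4.2 MILP Formulations

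Next we bound the number of integer variables without any complexity assumption.

**Definition 4.1 (Formulation).** A *formulation with $d$ integer variables* of a DCA instance is a convex set $\mathcal C$ of points $(\mathbf r,\ell,\mathbf s,\mathbf x)$, where $\mathbf x\in\mathbb R^d$ and $\mathbf s$ has any finite dimension, with the following property. A pair $(\mathbf r,\ell)$ extends to a point of $\mathcal C$ with $\mathbf x\in\mathbb Z^d$ if and only if $\mathbf r$ is an allocation of total at most $R$ and $\mathsf{Res}(\mathbf r)\le\ell$.

The MILP of Bai et al. is such a formulation with $d\le n^2$.

**Theorem 4.2.** *For all $k\ge1$ and $n\ge115k$, there is an instance on $n$ nodes for which every formulation has at least $\lfloor n/(115k)\rfloor^2$ integer variables. For $k\ge2$, its network has treewidth at most two.*

*Proof.* Let $m=\lfloor n/(115k)\rfloor$. Take the simple system with items $1,3,\dots,3^{m-1}$, with $2m$ registers of multiplier $1$, and with target $mS$. Its size is $5m$. Apply Theorem 3.1 and pad the network to $n$ nodes.

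We may assign arbitrary subset sums to the first $m$ registers and their complements to the other $m$. This gives $2^{m^2}$ solutions $y$. By Theorem 3.1(b), each has an allocation $\mathbf r^y$ of total $R$ and defending result $L$.

We now apply the midpoint argument of Lubin, Zadik and Vielma (2017). Suppose that a formulation has $d<m^2$. Extend each $(\mathbf r^y,L)$ to a point of $\mathcal C$ with integral $\mathbf x$. Two distinct solutions $y,y'$ receive vectors $\mathbf x$ that agree modulo $2$. The midpoint of their points lies in $\mathcal C$ and has integral $\mathbf x$. So $(\mathbf r^y+\mathbf r^{y'})/2$ has defending result at most $L$.

By Theorem 3.1(a) and (c) with $\Delta=0$, the vector $y''=(y+y')/2$ is a solution. Thus $y_u+y'_u=2y''_u$ for every $u$, and all three numbers have only the ternary digits $0$ and $1$. No carries occur on either side, so their digits agree. Hence $y=y'$, a contradiction. ∎

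### 4.3 Bi-criteria Approximation

The instances of Theorem 4.1 are sensitive to very small changes in $R$. We therefore ask how the running time depends on the accuracy. Following Bai et al., a strategy is *$(1,1+\epsilon)$-approximate* if it uses at most $R$ resource and its largest loss is at most $\mathsf{OPT}(R/(1+\epsilon))$.

**Theorem 4.3.** *For rational $\epsilon\in(0,1/2]$, a $(1,1+\epsilon)$-approximate strategy can be computed in time $O^*((17/\epsilon)^n)$.*

*Proof.* Let $M=\lceil n(1+\epsilon)/\epsilon\rceil$. Take an optimal allocation for resource $R/(1+\epsilon)$, and round each entry up to a multiple of $R/M$. The defending result does not increase, and the total is at most $R/(1+\epsilon)+nR/M\le R$.

There are at most $\binom{M+n}{n}\le(3e/\epsilon)^n$ allocations of this form. For each allocation and each attack, we find the best reallocation by solving one linear program for every set of nodes to be defended. We output the best strategy found. The bound follows from $6e<17$. ∎

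A matching lower bound needs register systems with short numbers. We use many colors, so that one attack can read many registers at once.

**Lemma 4.4.** *Fix an integer $\tau\ge1$. Let $m$, $\mu\ge4$ and $D$ be powers of two with $m,\mu\le D^\tau$. Given a permutation $\pi$ of $m\mu$ positions, we can compute in polynomial time a register system that is solvable if and only if $\pi$ has a valid string. It has $S=2^\mu-1$, all multipliers equal to $1$, and size at most $4\tau(4m+\mu D^2)$.*

*Proof.* Regard position $u\mu+i$ as bit $i$ of the word with address $u$. Write the set of $m$ addresses as a product of $\tau$ subsets of $\{0,\dots,D-1\}$, and do the same for the $\mu$ bit indices. By Lemma 4.2, $\pi=\pi_{4\tau-1}\cdots\pi_1$, where each $\pi_s$ changes only one of these $2\tau$ coordinates.

**Registers.** For each layer $s$ modulo $4\tau-1$ and each address $u=(u_1,\dots,u_\tau)$, create a register $(s,u)$. Write its content as $\sum_i2^iX^s_{u,i}$. Give it the color
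$$\chi(s,u)=\big(s,\ (u_1+\dots+u_\tau)\bmod D\big).$$
Let $J$ be the set of colors that occur, and let $\mathbf 1_j$ be the unit vector of color $j$.

**Tests for the permutation.** Fix $s\in\{1,\dots,4\tau-1\}$. If $\pi_s$ changes an address coordinate, group together the addresses that agree in all other coordinates. Otherwise let every address form its own group. In both cases, $\pi_s$ permutes the positions belonging to each group.

For each group $\Gamma$, create a test with $P=\{s-1,s\}\times\Gamma$. These registers have distinct colors. For each position $(u,i)$ with $u\in\Gamma$, write $\pi_s(u,i)=(u',i')$, and include the item with vector
$$2^i\,\mathbf 1_{\chi(s-1,u)}+2^{i'}\,\mathbf 1_{\chi(s,u')} . \tag{7}$$

In each color of $P$, each of the powers $2^0,\dots,2^{\mu-1}$ occurs in exactly one item of the test. Hence $\lVert a(I)\rVert=|P|S$. Moreover, $y[P]$ is a subset sum exactly when $X^s_{\pi_s(\omega)}=X^{s-1}_\omega$ for all positions $\omega$ in the group. In that case the complementary subset sums to $\bar y[P]$. The last layer is layer $0$, so a string $X^0$ extends to contents passing all these tests exactly when it is invariant under $\pi$.

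Different tests share an item whenever the vectors coincide. For each $s$, there are at most $\mu D^2$ distinct vectors (7). If $\pi_s$ changes an address coordinate, then $i'=i$ and each of the two colors has at most $D$ choices. Otherwise $u'=u$, so the pair of colors has at most $D$ choices, and $i'$ has at most $D$ choices for each $i$.

**Tests for the quadruples.** For each register $(0,u)$, create a test on that register alone. Its items are the vectors $16^f\eta\,\mathbf 1_{\chi(0,u)}$ for $0\le f<\mu/4$ and $\eta\in\{1,2,4,7\}$. Here $\lVert a(I)\rVert=14S/15$, and the subset sums are exactly the numbers in $\{0,\dots,S\}$ with no hexadecimal digit $15$. The content and its complement are therefore both subset sums exactly when no quadruple of the word is constant. These tests use at most $\mu D$ distinct items.

**Targets.** Take two copies of every register and every test, keeping the same colors and items. Put $c_j=S|U_j|/2$. Given a valid string, fill the first copy with the corresponding contents $y$ and the second copy with $\bar y$. All tests and equations then hold. Conversely, the first copy in any solution yields a valid string.

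There are at most $8\tau m$ registers, $8\tau m$ tests and $4\tau\mu D^2$ items. ∎

**Theorem 4.4.** *Fix $k\ge1$ and $\delta\in(0,1)$. Let $\lambda(n)$ be a positive integer function, computable in time polynomial in $n$, such that for all large $n$,*
$$4\log_2n\le\lambda(n)\le n^{1-\delta}\qquad\text{and}\qquad\lambda(n+1)\le2\lambda(n).$$
*Put $\epsilon(n)=2^{-\lambda(n)}$. Unless ETH fails, no algorithm computes $(1,1+\epsilon(n))$-approximate strategies on networks with $n$ nodes in time $O^*((1/\epsilon(n))^{o(n)})$.*

*Proof.* Let $\tau=\lceil3/\delta\rceil$ and $C=460k\tau$. Given a formula with a sufficiently large number $q$ of clauses, let $n$ be the least integer with $n\lambda(n)\ge256Cq$. Then $n$ tends to infinity with $q$. By minimality,
$$n\lambda(n)\le4(n-1)\lambda(n-1)=O(q).$$

Write $\lambda=\lambda(n)$ and $\epsilon=\epsilon(n)$. Choose powers of two $m,\mu,D$ with
$$\frac n{2C}<m\le\frac nC,\qquad \frac\lambda8<\mu\le\frac\lambda4,\qquad n^{\delta/3}\le D<2n^{\delta/3}.$$
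Then $m\mu\ge16q$ and $m,\mu\le n\le D^\tau$. For large $n$ we also have $\mu\ge4$ and $\mu D^2\le n^{1-\delta/3}\le n/C$.

Lemmas 4.1 and 4.4 give a register system of size at most $20\tau n/C=n/(23k)$ that is solvable if and only if the formula is satisfiable. Apply Theorem 3.1 and pad the network to exactly $n$ nodes.

In this system $B=|U|\le n/23$ and $R\le3B^22^\mu$. Since $\lambda-\mu\ge3\log_2n$, we have $\epsilon\le2^{-\mu}n^{-3}$. Therefore
$$\Delta:=\epsilon R\le\frac{3B^2}{n^3}\le\frac1{10B}.$$

Run the approximation algorithm with resource $(1+\epsilon)R=R+\Delta$, and evaluate the strategy it returns. If the formula is satisfiable, its largest loss is at most $\mathsf{OPT}(R)=L$. Conversely, if its largest loss is at most $L$, then Theorem 3.1(a) and (c) show that the formula is satisfiable. An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(n\lambda)}q^{O(1)}=2^{o(q)}$. ∎

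**Remark.** All numbers in this reduction have $O(\lambda)$ bits. Taking $\lambda=\lceil4\log_2n\rceil$ shows that, under ETH, DCA has no $n^{o(n)}$-time exact algorithm even when all numerators and denominators are polynomial in $n$.

Theorem 4.4 concerns general networks, and we have not determined the optimal exponent for every $\epsilon$ outside its range. We also leave open whether Theorem 4.1 extends to trees, or to approximating the loss within a constant factor.

## Appendix A: Missing Proofs

**Proof of Lemma 4.1.** We label the $M$ positions with literals and one extra symbol $\bot$. For each clause $l_1\vee l_2\vee l_3$, label a quadruple $(l_1,l_2,l_3,\bot)$, repeating a literal if the clause is shorter. For each of the at most $3q$ variables $x$, label a quadruple $(x,x,\neg x,\neg x)$. This uses at most $16q$ positions. Fill the rest with copies of the first quadruple.

Let $\pi$ have one cycle for each label, running through all positions with that label. A string is invariant under $\pi$ exactly when it assigns one bit to each label.

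A satisfying assignment, extended by $\bot=0$, gives a valid string. Conversely, the complement of a valid string is valid, so we may assume that $\bot=0$. The variable quadruples force $x$ and $\neg x$ to differ. The clause quadruples then force a true literal in every clause. ∎

**Proof of Lemma 4.2.** We use induction on $\tau$. The case $\tau=1$ is trivial. For $\tau>1$, let $\pi$ be the permutation and put $Z=Y_2\times\dots\times Y_\tau$.

Form a bipartite multigraph on two copies of $Z$. For each element $(y,z)$ with $\pi(y,z)=(y',z')$, add an edge from $z$ to $z'$. This graph is $|Y_1|$-regular. By Kőnig's theorem, its edges split into $|Y_1|$ perfect matchings, which can be found in polynomial time. Label the matchings by the elements of $Y_1$.

If the edge of $(y,z)$ has label $\eta$, route this element as
$$(y,z)\to(\eta,z)\to(\eta,z')\to(y',z').$$
Each step is a permutation, because every label occurs exactly once at every vertex. The first and last steps change only coordinate $1$. The middle step is a permutation of $Z$ for each $\eta$. Decomposing these permutations by induction, and performing their steps in parallel, gives the remaining $2\tau-3$ permutations. ∎
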